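# Sharp exponents for the number of evaluations of the nonlinear term in a class of symmetric nonlinear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Inner iteration trades evaluations of the nonlinear term $\Phi$ of a weakly nonlinear complementarity problem for work on its known part. We determine how far this trade can go when the matrix is symmetric, $\Phi$ is diagonal and $\lambda$-Lipschitz, the initial energy is within $\Delta$ of the infimum, and the inner work is unrestricted. Let $N=\lambda\Delta/\varepsilon^2$. Freezing $\Phi$ reaches backward error $\varepsilon$ with $O(N)$ evaluations, which is optimal for deterministic methods. We give a randomized method that needs $O(N^{2/3})$ evaluations, and a deterministic one that needs $O(N^{1/2})$ when the primitives of $\Phi$ can also be evaluated. Both bounds hold up to logarithms of the number of unknown components of $\Phi$, and the inner problems are nonconvex. We prove that the exponents $2/3$ and $1/2$ are optimal for all randomized methods, even if the matrix is positive definite and $\lambda$ exceeds its least eigenvalue by an arbitrarily small fixed fraction.

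**Keywords** Nonlinear complementarity problem, inner iteration, evaluation complexity, randomized method, lower bound.

**MSC(2010)** 90C33, 90C60, 65K15.

## 1. Introduction

We study the nonlinear complementarity problem (NCP) of finding $u\in\mathbb R^n$ with
$$u\ge0,\qquad F(u)=Au+\Phi(u)+q\ge0,\qquad u^TF(u)=0. \tag{1.1}$$
Here $A$ is symmetric, $\Phi(u)=(\Phi_i(u_i))$, and each $\Phi_i$ is $\lambda$-Lipschitz. We do not assume that $\Phi$ is monotone or small. The map $F$ is the gradient of the energy
$$\mathcal E(u)=\tfrac12u^TAu+q^Tu+V(u),\qquad V(u)=\sum_i\Psi_i(u_i),\qquad \Psi_i(t)=\int_0^t\Phi_i .$$
We are given $u^0\ge0$ and a number $\Delta$ such that
$$\mathcal E(u^0)-\inf_{u\ge0}\mathcal E(u)\le\Delta. \tag{1.2}$$
Such a number exists, for instance, if $A$ is positive definite and $\Phi$ is bounded.

Bai's modulus-based splitting methods [2] for linear problems were used as inner iterations by Zhang [20] and were extended to (1.1) in [14, 19]. Ma and Wang [16] keep $\Phi$ frozen during several modulus steps, so that one evaluation of $\Phi$ serves a whole outer iteration. Their Remark 2.1 expects more inner work to give fewer outer iterations. Their theorem for symmetric positive definite matrices requires $\lambda<\mu_{\min}(A)$, the least eigenvalue of $A$. In that range, freezing with exact inner solves is a contraction.

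This leads to the following question. *Outside that range, how few evaluations of $\Phi$ suffice if any amount of inner work is allowed?*

We call $u$ an *$\varepsilon$-solution* if it solves (1.1) exactly after $q$ is changed by a vector of Euclidean norm at most $\varepsilon$. This implies the stopping test $\|\min(u,F(u))\|\le\varepsilon$ used in [16]. The components $\Phi_1,\dots,\Phi_m$ are unknown, where $1\le m\le n$, and all other data are known. One *evaluation* returns the vector $\Phi(u)$. One *evaluation with primitives* also returns $(\Psi_i(u_i))$. Throughout, $N=\lambda\Delta/\varepsilon^2\ge1$.

The table gives our answer. The upper bounds omit constants and powers of $\log 2m$. The lower bounds hold for every fixed $\delta>0$ and all large $N$.

| Methods | Sufficient | Necessary | Order in $\varepsilon$ |
|---|---|---|---|
| deterministic, $\Phi$ only | $N$ | $\Omega(N)$ | $\varepsilon^{-2}$ |
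| randomized, $\Phi$ only | $N^{2/3}$ | $N^{2/3-\delta}$ | $\varepsilon^{-4/3}$ |
| either kind, with primitives | $N^{1/2}$ | $N^{1/2-\delta}$ | $\varepsilon^{-1}$ |

The first row is essentially known: its lower bound is the one-dimensional result of Chewi, Bubeck and Salim [8]. To our knowledge the other two rows are new. The main result is the lower bound in the second row.

For a general smooth energy, order $N$ evaluations are necessary even with randomization and function values [7]. Up to logarithms, this remains true in every fixed dimension $d\ge6$ [21]. Smaller exponents are known in low dimension [6, 13, 18]. In particular, the randomized derivative-only exponent in dimension one is $1/2$ [8]. We show that a diagonal nonlinearity lowers the exponent in every dimension, and that coupling its components raises the exponent $1/2$ of [8] to exactly $2/3$. For convex problems, savings from separability were obtained in [9, 11].

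Our method combines recursive regularization [1] with classical interpolation and stratified quadrature [3]. The lower bounds use hidden valleys as in [15, 18], unpredictable paths as in [5, 6], and the gap-majority encoding studied in [4]. Simulation by quadratic programs appears, in a different form, in [10]. The new step is to cancel a rough potential one scale at a time, while keeping the correction at each scale hidden.

We write $\|\cdot\|$ for the Euclidean norm and $t_+=\max(t,0)$. For a function $f$ on $\mathbb R^n_+$, let $\operatorname{res}_f(u)$ be the distance from $-\nabla f(u)$ to the normal cone at $u$. Thus $u$ is an $\varepsilon$-solution exactly when $\operatorname{res}_{\mathcal E}(u)\le\varepsilon$. A point $p$ of a box is *$\eta$-stationary* for $f$ if $\partial_if(p)\le\eta$ whenever $p_i$ is above its lower bound, and $\partial_if(p)\ge-\eta$ whenever $p_i$ is below its upper bound.

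Section 2 presents the method and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. An inner iteration method with a tabulated nonlinear term

We begin with the step that freezes $\Phi$.

**Lemma 2.1.** *Let $f$ be $\mathcal E$ plus a nonnegative quadratic, and let $x\ge0$. The function*
$$f(u)-V(u)+V(x)+\Phi(x)^T(u-x)+\lambda\|u-x\|^2 \tag{2.1}$$
*has a minimizer $\hat u$ on $\mathbb R^n_+$, and*
$$f(x)-f(\hat u)\ge\tfrac\lambda2\|\hat u-x\|^2,\qquad \operatorname{res}_f(\hat u)\le3\lambda\|\hat u-x\|.$$

**Proof.** The function (2.1) equals $f(x)$ at $x$ and is at least $f(u)+\frac\lambda2\|u-x\|^2$. Its gradient differs from $\nabla f(u)$ by at most $3\lambda\|u-x\|$. □

If this step is repeated with $f=\mathcal E$, one of the first $\lceil18N\rceil$ steps has $3\lambda\|\hat u-x\|\le\varepsilon$. This is the first upper bound in the table. For positive definite $A$, each step is a linear complementarity problem with matrix $A+2\lambda I$.

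To do better, we replace the frozen value by a table.

**Lemma 2.2.** *Let $x\ge0$, $R>0$, $\nu\ge1$ and $0<\rho<1$. A function $\hat V$ satisfying*
$$|\hat V(u)-V(u)+V(x)|\le\frac{\lambda R^2}{16\nu}\qquad(u\ge0,\ \|u-x\|\le R) \tag{2.2}$$
*can be constructed*

*(i) deterministically, from $O(\nu^{1/2}\log2m)$ evaluations with primitives;*

*(ii) with probability at least $1-\rho$, from $O(\nu^{2/3}\log(2m)\log^{1/3}(4m/\rho))$ evaluations.*

**Proof.** Extend $\Phi_i$ by the constant $\Phi_i(0)$ to negative arguments. Use the radii $2^{-s}R$ for $0\le s\le\lceil\frac12\log_2m\rceil$. For each radius $r$, split each of $[0,r]$ and $[-r,0]$ into $M$ cells of width $h=r/M$. On these cells we approximate $t\mapsto\Psi_i(x_i+t)-\Psi_i(x_i)$. One evaluation serves all $i\le m$ at once.

To form $\hat V(u)$, keep the known components exact, and in component $i\le m$ use the smallest radius $r_i\ge|u_i-x_i|$. Then $r_i^2\le4(u_i-x_i)^2+R^2/m$, so $\sum r_i^2\le5R^2$.

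(i) Linear interpolation has error at most $\lambda r^2/(8M^2)$. Take $M=\lceil\sqrt{10\nu}\rceil$.

(ii) Sample $\Phi_i$ at one uniform point in each cell and integrate the resulting step function. The errors over different cells are independent and centered, and each lies in an interval of length $\lambda h^2$. Put $\sigma^2=\log(4m/\rho)$. By Hoeffding's maximal inequality [12], all partial sums are at most $\lambda h^2\sigma\sqrt M$ in modulus, except with probability $2e^{-2\sigma^2}$. An incomplete cell adds at most $\lambda h^2$.

There are at most $2m^2$ tables. With probability at least $1-\rho$, each therefore has error at most $2\lambda r^2\sigma M^{-3/2}$. Take $M=\lceil(160\nu\sigma)^{2/3}\rceil$. □

Define
$$\Delta_k=4^{-k}\Delta,\qquad \varepsilon_k=\frac{2^{-k/2}\varepsilon}{20},\qquad R_k=\frac{\Delta_k}{\varepsilon_k},\qquad N_k=\frac{\lambda\Delta_k}{\varepsilon_k^2}=400\cdot2^{-k}N .$$

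**Method 2.1.**

*Step 1.* Choose $0<\rho<1$. Set $k=0$, $x^0=u^0$ and $f_0=\mathcal E$.

*Step 2.* Put $f_{k+1}(u)=f_k(u)+\Delta_k\|u-x^k\|^2/R_k^2$.

(1) Construct $\hat V$ by Lemma 2.2 with parameters $x^k$, $R_k$, $N_k$ and $2^{-k-1}\rho$.

(2) Without further evaluations, find $x^{k+1}$ that minimizes the known function $f_{k+1}-V+\hat V$ on $\{u\ge0:\|u-x^k\|\le R_k\}$ to within $\Delta_k/8$.

*Step 3.* Increase $k$ by one. If $N_k>2$, go to Step 2. Otherwise return the point $\hat u$ of Lemma 2.1 for $f=f_k$ and $x=x^k$.

**Remark 2.1.** Step 2(2) is a global minimization problem and may be very expensive. Our bounds count evaluations, not running time.

## 3. Convergence analysis

**Theorem 3.1.** *Let $A$ be symmetric, let $\Phi$ be diagonal and $\lambda$-Lipschitz, and assume (1.2). Then Method 2.1 returns an $\varepsilon$-solution*

*(i) always, using $O(N^{1/2}\log2m)$ evaluations with primitives;*

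*(ii) with probability at least $1-\rho$, using $O(N^{2/3}\log(2m)\log^{1/3}(4m/\rho))$ evaluations.*

**Proof.** Since $N_k$ decreases geometrically, Lemma 2.2 gives the evaluation counts and the failure probability. Suppose that (2.2) holds at every stage. We show by induction that
$$f_k(x^k)-\inf f_k\le\Delta_k. \tag{3.1}$$
For $k=0$ this is (1.2). If (3.1) holds, then $f_{k+1}(u)>f_{k+1}(x^k)$ whenever $\|u-x^k\|>R_k$. So the minimum of $f_{k+1}$ is attained in the ball used in Step 2(2). The table error there is at most $\lambda R_k^2/(16N_k)=\Delta_k/16$. The gap at $x^{k+1}$ is therefore at most $2\Delta_k/16+\Delta_k/8=\Delta_{k+1}$.

Let $l$ be the last index, so that $1<N_l\le2$. Lemma 2.1 and (3.1) give
$$\|\hat u-x^l\|\le\sqrt{2\Delta_l/\lambda}\le\sqrt2R_l,\qquad \operatorname{res}_{f_l}(\hat u)\le3\sqrt{2\lambda\Delta_l}\le6\varepsilon_l.$$
Since $R_{k+1}=2^{-3/2}R_k$, it follows that $\|\hat u-x^k\|\le2R_k$ for all $k\le l$. The quadratic added at stage $k$ thus has gradient of norm at most $4\varepsilon_k$ at $\hat u$. Hence
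$$\operatorname{res}_{\mathcal E}(\hat u)\le6\varepsilon_l+4\sum_{k\ge0}\varepsilon_k\le0.3\,\varepsilon+0.69\,\varepsilon<\varepsilon. \qquad\square$$

## 4. Lower bounds

**Theorem 4.1.** *Fix $0<\delta<1$, and let $\lambda,\Delta,\varepsilon$ be such that $N$ is sufficiently large in terms of $\delta$. Consider the problems (1.1)–(1.2), of arbitrary size, with $A$ symmetric positive definite and $\lambda\le(1+\delta)\mu_{\min}(A)$. Suppose that a method finds an $\varepsilon$-solution of each such problem, with probability at least $2/3$, using at most $Q$ evaluations.*

*(i) If it is deterministic and evaluates only $\Phi$, then $Q\ge\delta N/8-2$.*

*(ii) If it is randomized and evaluates only $\Phi$, then $Q\ge N^{2/3-\delta}$.*

*(iii) If it is randomized and also evaluates primitives, then $Q\ge N^{1/2-\delta}$.*

*In (ii) and (iii), the hard problems have $m\le(\log N)^{C(\delta)}$ unknown components, and their other components are linear.*

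**Proof of (i)** (compare [8]). Take $n=1$, $u^0=0$ and $A=\lambda/(1+\delta)$. Answer every evaluation so that $F=-2\varepsilon$. Let $Z$ consist of $0$, the evaluation points and the output. The function $F(u)=-2\varepsilon+\delta A\operatorname{dist}(u,Z)$ agrees with the answers, and $F(u)-Au$ is $\lambda$-Lipschitz. The output is not an $\varepsilon$-solution. The negative part of $F$ has integral at most $4(Q+2)\varepsilon^2/(\delta A)$, which is at most $\Delta$ if $Q+2\le\delta N/8$. □

For the other parts, fix a power of two $J\ge16$ and let $B$ be a large power of four. Constants may depend on $J$, and $\tilde O$ also hides powers of $\log B$. A function is *tame* if it and its gradient are $\tilde O(1)$-Lipschitz on a neighborhood of its domain.

### 4.1. Reduction to problems on a box

We shall construct functions on a bounded box $\Pi$ of the form
$$f(p)=g(p)+\sum_{a=1}^m\phi_a(U_a(p)),\qquad m=\tilde O(1). \tag{4.1}$$
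The functions $g$ and $U_a$ are known and tame. The unknown tuple $(\phi_a)$ ranges over a finite family of tuples of tame functions on $\mathbb R$.

**Lemma 4.1.** *Suppose that every $f$ in (4.1) has oscillation at most $\Delta-1$, and let $\varepsilon\le1/B$. Then each $f$ corresponds to a problem (1.1)–(1.2) with $\mu_{\min}(A)\ge B$ and $\lambda=B+\tilde O(1)$, and these problems have the same known data. The unknown components are the $\phi_a'$, up to known translations and linear terms. A known map sends each $\varepsilon$-solution to a $B\varepsilon$-stationary point of $f$.*

**Proof.** Choose $\kappa=\tilde O(1)$ with $\kappa\ge1$ and $\kappa\ge|\phi_a'|$. Let $x=(p,v)$ range over a box $\Pi'$ in which the interval for $v_a$ contains the range of $U_a$ with margin $1$. For small $s>0$ put
$$f_1(x)=g(p)+2\kappa\sum_a\sqrt{s^2+(v_a-U_a(p))^2}+\sum_a\phi_a(v_a).$$
Then $f_1(p,v)\ge f(p)$ and $f_1(p,U(p))=f(p)+2\kappa ms$.

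At a $4\varepsilon$-stationary point of $f_1$ we have $|v_a-U_a(p)|\le2s$. Indeed, otherwise $\partial_{v_a}f_1$ has the sign of $v_a-U_a(p)$ and modulus greater than $\kappa/2$. Thus $v$ is interior, and its stationarity gives $\nabla_pf_1=\nabla f(p)+\tilde O(\varepsilon+s)$. For small $s$, the point $p$ is $B\varepsilon$-stationary for $f$.

Translate so that $\Pi'=\prod[0,\bar x_i]$. Each square root is a convex $1$-Lipschitz function of a tame function. Hence
$$C(x)=f_1(x)-\sum_a\phi_a(v_a)+\tfrac\mu2\|x\|^2$$
is convex near $\Pi'$ for some $\mu=\tilde O(1)$. Take finitely many tangent planes $l_r$ of $C$, and set
$$\tilde C(x)=\min_{t\in\mathbb R}\Big\{t+k_1\sum_r(l_r(x)-t)_+^2\Big\}.$$
This function is convex and $C^1$, has bounded gradient, and differs from $\max_rl_r$ by at most $1/(4k_1)$. Uniform convergence of differentiable convex functions implies locally uniform convergence of their gradients [17, Theorem 25.7]. With enough planes and large $k_1$, replacing $C$ by $\tilde C$ therefore turns $f_1$ into a function $f_2$ that is as close to $f_1$ in $C^1(\Pi')$ as we wish.

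On $x\ge0$ put $f_3=f_2+k_2\sum(x_i-\bar x_i)_+^2$. The gradient of $f_2$ grows at most linearly. So, as $k_2\to\infty$, we have $\inf f_3\to\min_{\Pi'}f_2$, and every $2\varepsilon$-stationary point of $f_3$ lies within $O(1/k_2)$ of $\Pi'$. For large $k_2$ its projection onto $\Pi'$ is $4\varepsilon$-stationary for $f_1$.

Now write $t=t'-t''$ with $t',t''\ge0$, and use $a_+^2=\min_{b\ge0}(a+b)^2$. This expresses $f_3$ as the minimum, over new variables $\xi\ge0$, of
$$\mathcal E=\mathcal Q(x,\xi)-\tfrac\mu2\|x\|^2+\sum_a\phi_a(v_a),$$
where $\mathcal Q$ is a convex quadratic.

Suppose that $\xi$ is $\eta$-stationary. Each $a+b$ is then within $O(\eta)$ of $a_+$, and $2k_1\sum_r(l_r-t)_+=1+O(\eta)$. These weights are all monotone in $t$, so each is within $O(\eta)$ of its value at the minimizing $t$. Thus $\nabla_x\mathcal E\to\nabla f_3$ uniformly in $x$ as $\eta\to0$. We use the variables $u=(x,\xi/k_3)$ with $k_3$ large. An $\varepsilon$-solution then has $\eta=\varepsilon/k_3$, and its $x$ is $2\varepsilon$-stationary for $f_3$.

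Finally, let $A$ be $BI$ plus the Hessian of $\mathcal Q$ in $u$, and put the compensating linear terms into $\Phi$. Choose $u^0$ with any $p$, with $v=U(p)$, and with $\xi$ minimizing $\mathcal Q$. Then (1.2) holds. □

The next lemma lets a function of the form (4.1) depend in an arbitrary way on signs stored in the $\phi_a$.

**Lemma 4.2.** *Let $G$ range over a finite family of tame functions on a box of dimension $O(1)$, with $|G|\le1/100$. Let $V_1,\dots,V_s$ be known tame functions, where $s=\tilde O(1)$. Suppose that each member of the family comes with signs $z_{a,c}$ $(c\in\mathbb Z)$ and with $C^1$ functions $P_a$ of slope $16z_{a,c}$ on $[c+\frac18,c+\frac78]$.*

*Call $z_{a,c}$ visible from $p$ if $|V_a(p)-c-\frac12|\le\frac1{10}$. Assume that the signs visible from any $p$ determine $G$ within distance $\frac1{10}$ of $p$. Then there are known tame functions $g,\tilde V_a$ for which*
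$$\Gamma(p,r)=g(p,r)+\sum_a\big[P_a(\tilde V_a(p,r))-P_a(V_a(p))\big],\qquad r\in[-2,2]^s,$$
*satisfies $|\Gamma|=\tilde O(1)$ and has the following property. If $\eta\le\frac1{10}$ and $r$ is $\eta$-stationary for $\Gamma(p,\cdot)$, then $\nabla_p\Gamma=\nabla G+\tilde O(\eta)$.*

**Proof.** Let $b_0:\mathbb R\to[0,1]$ be smooth and $1$-periodic. Let it equal $1$ within $\frac18$ of $\frac12+\mathbb Z$ and $0$ beyond distance $\frac14$. Put $\sigma_a(v)=z_{a,\lfloor v\rfloor}b_0(v)$.

Take a tame partition of unity $(\varphi_\nu)$ with bounded overlap and with centers $p_\nu$ in the box. Make it so fine that, on the support of $\varphi_\nu$, we have $\|p-p_\nu\|<\frac1{10}$ and $|V_a(p)-V_a(p_\nu)|<\frac1{40}$.

For $\omega\in\{\pm1\}^s$, fix a member $G_{\nu,\omega}$ whose signs visible from $p_\nu$ satisfy $z_{a,c}=\omega_a$. If there is none, take the zero function. Let the $\omega_a$ be independent, with $\Pr(\omega_a=1)$ a smooth function of $r_a$. Choose it to be $0$ for $r_a\le-\frac12$ and $1$ for $r_a\ge\frac12$, with slope in $[0,2]$. Define
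$$\hat G(p,r)=\sum_\nu\varphi_\nu(p)\,\mathbb E\,G_{\nu,\omega}(p),\qquad \Gamma=\hat G+\tfrac12\sum_a\big(r_a-\sigma_a(V_a(p))\big)^2 .$$
With $\tilde V_a=V_a-r_ab_0(V_a)/16$ we have $-r_a\sigma_a(V_a)=P_a(\tilde V_a)-P_a(V_a)$. Also $\sigma_a^2=b_0^2$ is known. So $\Gamma$ has the required form.

Since $|\partial_{r_a}\hat G|\le0.04$, stationarity forces $|r_a-\sigma_a(V_a(p))|\le0.14$. If $p$ is in the support of $\varphi_\nu$ and $z_{a,c}$ is visible from $p_\nu$, then $\sigma_a(V_a(p))=z_{a,c}$, and so $\omega_a=z_{a,c}$ surely. Hence $\hat G=G$ near $(p,r)$. It follows that $|r_a-\sigma_a(V_a(p))|\le\eta$, which proves the claim. □

### 4.2. Hidden paths

Let $K=32J$ and $w=J+1$, and let $T$ be a power of $B$ with $B\le T\le B^J$.

We define a random path $c^0=0,c^1,\dots$ in $\mathbb Z^K$. Each coordinate advances by one at every step, and also by the following extra amounts. For each coordinate, each $h\in\{1,\dots,J\}$ and each time block $(aB^h,(a+1)B^h]$, choose an independent uniform $\xi\in\{1,\dots,B^h\}$. Add one at the first $\xi$ steps of that block. All increments then lie in $[1,w]$. The points $c^t\in[0,4T]^K$ are the *vertices*.

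Each *site* $(i,c)$, with $1\le i\le K$ and $c\in\{0,\dots,4T\}$, carries a *label* of $O(\log B)$ signs. The *word* of a lattice point $c$ is the entrywise product of the labels of the sites $(i,c_i)$. The labels are uniformly random subject to one constraint for each vertex: its word is a check string of $+1$'s followed by a prescribed *message*. Messages may depend on the path, but they equal a fixed blank string for $t\le T/B$.

Different vertices use disjoint sites, so the word of every other lattice point is uniform. With a check string of suitable length $O(\log B)$, only vertices pass the check, except with probability $B^{-2J}$. If only vertices pass, we call the labels *clean*.

Let $M\ge1$ be a power of $B$. To *store a sign $z$ with block length $M$* means to draw one or more independent uniform strings in $\{\pm1\}^M$, each with sum $z\sqrt M$. We call the entries of these strings *bits*.

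**Lemma 4.3.** *Store all signs of all labels with block length $M$. If an adaptive algorithm reads at most $TM/B^4$ bits, then the law of its answers is within total variation distance $B^{-2J}$ of a law that does not depend on the messages.*

**Proof.** First consider one stored sign $z$, with $M\ge B^2$. Suppose that $k<M/B$ bits of a block have been read and have sum $\Sigma$. The next bit is $+1$ with probability
$$\tfrac12\big(1+(z\sqrt M-\Sigma)/(M-k)\big).$$
The two values lie in $[\frac14,\frac34]$ and differ by $O(M^{-1/2})$. So, under any adaptive mixture of them, the log-likelihood ratio has increments $O(M^{-1/2})$ with conditional means $O(1/M)$. Azuma's inequality gives the following fact, which is trivial for $M\le B$.

$(*)$ Except with probability $e^{-\Omega(\sqrt B)}$, the posterior mean of $z$ under the uniform prior has modulus at most $B^{-1/4}$ as long as fewer than $M/B$ of its bits have been read.

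A site becomes *exposed* at the $\lceil M/B\rceil$-th read of its bits. At most $T/B^3$ sites are exposed.

We compare the real experiment with an ideal one. In the ideal experiment, the constraint for $c^t$ is activated just before answering the read that causes exposure number $e_t=\lceil t/B^2\rceil$. The constraint for $c^0$ is active from the start. Each answer is drawn from its conditional law given the path, the previous answers and the active constraints only. Only constraints with $t\le T/B$ are ever activated, so the ideal law does not depend on the messages.

Let $\pi_t$ be the history when constraint $t$ is activated, or the final history if it never is. The ideal experiment *fails*, and is stopped, if $(*)$ fails for some sign or if $K/2$ sites of some vertex $c^t$ are exposed in $\pi_t$.

We bound the probability of the second event. Fix $t$ and $e<e_t$. The $e$-th exposed site is determined by auxiliary randomness and the path up to time $(e-1)B^2$. The time interval from there to $t$ has length greater than $(e_t-e)B^2$. It therefore contains a complete time block of length at least $(e_t-e)B/2$.

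Condition on everything except the variable $\xi$ of this block in coordinate $i$. The probability that the $e$-th exposed site is $(i,c_i^t)$ is then at most $2/((e_t-e)B)$. The conditioning also fixes all earlier exposures and all other coordinates of $c^t$. So these bounds multiply over distinct coordinates, starting from the latest exposure. The probability of $K/2$ exposed sites is thus at most
$$\Big(K\sum_{e<e_t}\frac2{(e_t-e)B}\Big)^{K/2}=\tilde O(B^{-16J}).$$
Summing over $t\le4T$ and using $(*)$, the failure probability is $\tilde O(B^{-15J})$.

Now fix the path. Let $\mu(\pi)$ be the probability of a history $\pi$ when the labels are independent and uniform. Let $s_{i,c,l}(\pi)$ be the corresponding posterior mean of sign $l$ at site $(i,c)$. If $\omega_{t,l}$ is entry $l$ of the word prescribed for $c^t$, put
$$L_t(\pi)=\prod_l\Big(1+\omega_{t,l}\prod_{i=1}^Ks_{i,c_i^t,l}(\pi)\Big).$$
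The posterior is a product measure, and the vertices use disjoint sites. Hence imposing any set of constraints multiplies $\mu(\pi)$ by the corresponding factors $L_t(\pi)$.

The real probability of $\pi$ is therefore $\mu(\pi)\prod_tL_t(\pi)$. Its ideal probability telescopes to $\mu(\pi)\prod_tL_t(\pi)/L_t(\pi_t)$. In the absence of failure, their ratio is
$$\prod_tL_t(\pi_t)\ge1-\tilde O(TB^{-K/8})\ge1-\tilde O(B^{-3J}).$$
Together with the failure bound, this proves the lemma. □

We next turn the path into a valley. Let $b(t)$ equal $1$ for $|t|\le w$, equal $\cos^2\pi(|t|-w)$ for $w\le|t|\le w+\frac12$, and vanish elsewhere. For $y\in[0,4T]^K$ put
$$\beta_t(y)=\prod_ib(y_i-c_i^t),\qquad \chi=1-\prod_t(1-\beta_t),\qquad \tau(y)=\sum_iy_i ,$$
where $t$ runs over the vertices. Only $O(1)$ of the $\beta_t$ are nonzero at any point.

Let $h(t)=|t|$ for $|t|\ge1$ and $h(t)=(1+t^2)/2$ otherwise. For $-1\le\theta\le4T-1$ define
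$$S(\theta,y)=(1-\chi)(\tau+\theta+2)+\chi\,h(\tau-\theta),\qquad \Theta(\theta,y)=\vartheta_1(\chi)\,\vartheta_2(\tau-\theta).$$
Here $\vartheta_1$ is smooth and nondecreasing, equal to $0$ below $0.8$ and to $1$ above $0.9$. The function $\vartheta_2$ is smooth, even and nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Note that $|\partial_\theta S|\le1$, and that $\chi=1$ where $\tau\le w$. At $\theta=-1$, neither $S$ nor $\Theta$ depends on the path.

**Lemma 4.4.** *Let $C\ge0$ and $\eta_*=1/(100K)$. If $y$ is $\eta_*$-stationary for $S(\theta,\cdot)-C\Theta(\theta,\cdot)$, then $\chi(y)\ge0.9$ and $|\tau(y)-\theta|\le1$. In particular, $\Theta=1$ and $\nabla\Theta=0$ there.*

**Proof.** The set where $b'<0$ lies in $\mathbb Z+(0,\frac12)$, and the set where $b'>0$ lies in $\mathbb Z+(\frac12,1)$. So for fixed $i$ the nonzero numbers $\partial_i\beta_t(y)$ have a common sign. Since $|b'|\ge b(1-b)$, we have $\|\nabla\beta_t\|_1\ge\beta_t(1-\beta_t)$. Hence
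$$\|\nabla\chi\|_1\ge(1-\chi)\sum_t\beta_t\ge\chi(1-\chi). \tag{4.2}$$
Also $\partial_i\chi=0$ if $y_i=0$. We need two further facts.

(a) *Some $i$ has $\partial_i\chi(y)\ge0$.* Suppose not. Then all $y_i$ lie in $\mathbb Z+(0,\frac12)$ and no $\beta_t$ equals $1$. Whenever $\beta_t>0$, some coordinate has $y_i>c_i^t+w$, and this makes all earlier $\beta_{t'}$ vanish. So exactly one $\beta_t$ is positive, and $y\in c^t+(w,w+\frac12)^K$. But then $c^{t+1}\le y$ is a vertex with $\beta_{t+1}(y)=1$, a contradiction.

(b) *If $y\ne0$, some $i$ has $y_i>0$ and $\partial_i\chi(y)\le0$.* Suppose not. In the same way exactly one $\beta_t$ is positive, and $y_i-c_i^t\in(-w-\frac12,-w)$ whenever $y_i>0$. Then $t\ge1$ and $\beta_{t-1}(y)=1$, a contradiction.

Put $\alpha=1-\chi+\chi h'(\tau-\theta)$ and $d=\tau+\theta+2-h(\tau-\theta)$. Then $d\ge0$, and $d\ge1$ if $\theta\ge0$. We have
$$\partial_i(S-C\Theta)=\tilde\alpha-\tilde d\,\partial_i\chi,\qquad \tilde\alpha=\alpha-C\vartheta_1\vartheta_2',\qquad \tilde d=d+C\vartheta_1'\vartheta_2\ge d.$$
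The difference $\tilde\alpha-\alpha$ is nonzero only if $\chi>0.8$ and $|\tau-\theta|>1$. In that case it has the same sign as $\alpha$.

If $y=0$, then $\chi=1$, and stationarity gives $\theta\le\eta_*$. The assertion follows.

If $y\ne0$, then (b) gives $\tilde\alpha\le\eta_*$. Hence $\tau<\theta+1\le4T$, so no coordinate is at its upper bound. Now (a) gives $|\alpha|\le|\tilde\alpha|\le\eta_*$. Therefore $\chi\ge0.49$ and $d\|\nabla\chi\|_1\le2K\eta_*=0.02$.

If $\tau\le w$, then $\chi=1$. Otherwise $\theta>0$, so $d\ge1$, and (4.2) gives $\chi\ge0.95$. In both cases $|\alpha|\le\eta_*$ implies $|h'(\tau-\theta)|<1$, that is, $|\tau-\theta|<1$. □

To use Lemma 4.2, we arrange the labels as follows. Put $n_0=10(w+1)$. For $a=(i,o,l)$ with $0\le o<n_0$, let $z_{a,c}$ be sign $l$ of the site $(i,o+cn_0)$. If there is no such site, let it be $+1$. Set
$$V_a(y)=\tfrac12+(y_i-o)/n_0. \tag{4.3}$$
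The labels of all sites $(i,c)$ with $|y_i-c|\le w+1$ are then visible from $y$. If the labels are clean, the visible signs determine all vertices within maximum-norm distance $w+1$ of $y$, together with their messages.

**Proof of Theorem 4.1(iii).** Take $T=B^J$ and $M=1$. Let every message with $t>T/B$ contain the same uniform secret sign $z_*$. Let $P_a(v)=z_{a,c}\,\omega(v-c)$ on $[c,c+1]$, where $\omega$ is smooth, supported in $(0,1)$, and has slope $16$ on $[\frac18,\frac78]$.

For clean labels, apply Lemma 4.2 to $G(y)=S(T,y)/(BT)$. Then apply Lemma 4.1 to $\Gamma$, with $\varepsilon=B^{-J-3}$ and $\Delta=B$. This gives $N\le2B^{2J+8}$.

An $\varepsilon$-solution yields a point $y$ that is $\tilde O(1/B)$-stationary for $S(T,\cdot)$. By Lemma 4.4, it is within maximum-norm distance $w+1$ of a vertex with $\tau(c^t)=T+O(1)$. Such a vertex has $t>T/B$. So $\tilde O(1)$ further reads reveal $z_*$.

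Each evaluation with primitives also needs only $\tilde O(1)$ reads. If $Q\le B^{J-5}$, we would find $z_*$ with probability $2/3-o(1)$ using at most $T/B^4$ reads. This contradicts Lemma 4.3.

Finally, $(J-5)/(2J+8)\to1/2$ as $J\to\infty$. Choose $J$ in terms of $\delta$. For a given large $N$, take the largest $B$ with $2B^{2J+8}\le N$ and increase $\Delta$ as necessary. Rescaling $u$ and $\mathcal E$ then gives the prescribed $\lambda,\Delta,\varepsilon$ without changing $N$ or $\lambda/\mu_{\min}(A)$. □

### 4.3. Proof of Theorem 4.1(ii)

We hide a constant slope in a function whose derivative looks like random signs. On its own, this function has many stationary points. We remove them by cancelling its fluctuations at every scale, and we place the necessary corrections in messages on hidden paths. The labels of those paths are hidden in the same way at finer scales.

**Tapes.** Let $X=B^J$. A *tape* is a string of $X$ bits laid out on $[0,X)$. Let $a_{j,c}$ be the sum of the bits in the *level-$j$ block* $[cB^j,(c+1)B^j)$. Define
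$$P_j(x)=\sum_ca_{j,c}\,H(x/B^j-c),\qquad H(t)=\int_{-\infty}^t\big(1-|s-\tfrac12|\big)_+\,ds .$$
Then $P_j'$ interpolates the block averages linearly between the block midpoints. So $P_j$ is tame, and $P_j'(x)$ depends on at most $2B^j$ bits.

The *top tape* stores a uniform secret sign $z_*$ with block length $B^{J-1}$. We start from its function
$$f_{J-1}(p)=P_{J-1}(p),\qquad X/4\le p\le3X/4,$$
which has constant slope $z_*B^{-(J-1)/2}$. Put $\eta_{J-1}=B^{-J/2}$. The only $\eta_{J-1}$-stationary point of $f_{J-1}$ is an endpoint, and that endpoint determines $z_*$.

For $j=J-2,\dots,6$ we shall construct a function $f_j$ of the form (4.1) and a number $\eta_j\le\eta_{j+1}$, with $\eta_{j+1}=\tilde O(\eta_j)$, such that:

1. Every unknown term of $f_j$ is $\pm P_i(U(p))$ for some tape and some level $i\le j$.
2. Every $\eta_j$-stationary point of $f_j$ restricts to an $\eta_{j+1}$-stationary point of $f_{j+1}$.

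**Parameters at level $j$.** The *class* of $j$ is the integer $k\in[1,\log_2J]$ with $J/2^k<J-j\le J/2^{k-1}$. Put
$$W=B^{J-J/2^k},\quad \ell=B^j,\quad T=W/\ell,\quad D=B^{j-1},\quad E_0=B^{j/2+3/2},\quad E=B^{j/2+2}/16 .$$
The number $W$ depends only on the class, and
$$B^{j+1}\le W\le\min\{B^{(J+j)/2},\,X/B\}. \tag{4.4}$$
The intervals $I=[\nu W,(\nu+1)W)$ are the *windows* of that class.

**The data.** Consider a term $\pm P_{j+1}(U(p))$ of $f_{j+1}$. Let $\psi_I$ be the contribution of the blocks in $I$ to $\pm(P_j-P_{j+1})$. The sum of a block equals the total of its subblocks. Hence $\psi_I$ is supported in the interval $I^+$ of length $2W$ concentric with $I$.

We attach four *locks* to this term, one for each residue of $\nu$ modulo $4$. Fix one lock, and let $\psi$ be the sum of the $\psi_I$ over its windows.

Choose smooth known functions $\theta(x)\in[-1,4T-1]$ and $o_*(x)=x+O(W)$ as follows. For each window $I$ of the lock, write $x'=x/W-\nu$, and require that

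- $\theta=T(x'+\frac32)$ on $I^+$;
- $\theta=-1$ for $x'\in[-\frac32,-1]\cup[2,\frac52]$;
- $o_*=\nu W$ for $x'\in[-\frac54,\frac94]$.

We can take the first two derivatives of $\theta/T$ and $o_*/W$ with respect to $x'$ to be $O(1)$.

For each of these windows draw an independent hidden path with parameter $T$. The message at a vertex $c^t$ describes $\psi_I$ on the set
$$\{x\in I^+:\ |\theta(x)-\tau(c^t)|\le K(w+1)\}. \tag{4.5}$$
This set is an interval of length $O(\ell)$. On it, $\psi_I$ is determined by $O(1)$ block sums and two partial sums, so $O(\log B)$ signs suffice. For $t\le T/B$ the set is empty, because $\theta\ge T$ on $I^+$. Those messages are blank.

The lock has one new tape for each index $a$ in (4.3). Divide this tape into cells of length $D$. Cell number $c$ of the window $I$ stores $z_{a,c}$ with block length $M=B^{j-6}$, and unused cells store $+1$. There is room, since $(4T+1)D\le W$. Thus the lock's data for $I$ lie inside $I$, and they depend on the parent tape only through its bits in $I$.

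Call the data *admissible* if all labels are clean and if $|a_{j,c}|\le B^{j/2+1/4}$ for all $c$ on every tape that has a level-$j$ lock. Each stage multiplies the number of terms by $O(\log B)$, so there are $\tilde O(1)$ tapes in all. Hoeffding's inequality for sampling without replacement [12] shows that the data are admissible with probability $1-o(1)$. We apply Lemmas 4.1 and 4.2 to the finite family of admissible data.

For such data, at most two level-$(j+1)$ blocks contribute to $\psi$ at any point. Hence $|\psi|\le2B^{j/2+5/4}\le E_0$.

**The function $f_j$.** Let $0<\gamma\le B^{-J/2}$, to be chosen below. Use the path of the current window to define
$$\Lambda(x,y)=\gamma\ell\,S(\theta(x),y)+\big(1-\Theta(\theta(x),y)\big)\big(E_0+\psi(x)\big).$$
The path changes only where $\theta=-1$, and there the formula does not depend on it. Put
$$G=\Lambda-\psi=\gamma\ell S+(1-\Theta)E_0-\Theta\psi .$$

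We apply Lemma 4.2 to $G/E$ in the variables $(x/D,\ell y/D)$. The functions $V_a$ are those of (4.3) plus $o_*(x)/D$. The functions $P_a$ of the lemma are $v\mapsto P_{j-6}(Dv)/E$, taken on the new tapes. They have the required slopes because $DB^{-(j-6)/2}=16E$.

By (4.4), $\gamma\ell T\le B^{j/2}$. So $G$ and its first two derivatives in $(x/\ell,y)$ are $O(E_0)=o(E)$. This gives the size and tameness hypotheses.

It remains to check that the visible signs determine $G$ nearby. Outside the intervals $x'\in[-\frac54,\frac94]$, we have $\theta=-1$ and $\psi=0$ nearby, so $G$ is known. Inside them, the visible signs determine $\chi$, and hence $S$ and $\Theta$. At a nearby point where $\Theta\ne0$, we have $\chi>0$ and $|\tau-\theta|\le2$. If that point has $x\in I^+$, then $x$ lies in the set (4.5) of a visible vertex, whose message supplies $\psi(x)$. If $x\notin I^+$, then $\psi(x)=0$.

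Let $\Gamma$ be the resulting function, with values multiplied by $E$ and all variables multiplied by $D$. Its variables are $x$, $\ell y$ and $r$. Since $E/D\le1$ for $j\ge6$, its known ingredients remain tame. Define
$$f_j=f_{j+1}+\sum_{\text{level-}j\text{ locks}}\big[\psi(U(p))+\Gamma(U(p),\ell y,r)\big],$$
with separate variables $(\ell y,r)$ for each lock.

The four functions $\psi$ attached to a term turn $\pm P_{j+1}$ into $\pm P_j$, and the new terms have level $j-6$. This proves property 1. The new arguments differ from $U(p)$ by $O(W)=O(X/B)$, so all arguments stay in $[X/8,7X/8]$.

For property 2, consider an $\eta_j$-stationary point of $f_j$. Since $\eta_jD/E=o(1)$, Lemma 4.2 shows that, after dropping the variables $r$, it is $\eta'$-stationary for $f_{j+1}+\sum\Lambda$. Here $\eta'=\tilde O(\eta_j)$. Take $\gamma=\eta'/\eta_*$.

For fixed $x$, the function $\Lambda/(\gamma\ell)$ equals $S-C\Theta$ up to a constant, with $C=(E_0+\psi(x))/(\gamma\ell)\ge0$. The point $y$ is $\eta_*$-stationary for it. Lemma 4.4 gives $\Theta=1$ and $\nabla\Theta=0$. The rough function $\psi$ therefore drops out of the derivative of $\Lambda$, and
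$$|\partial_x\Lambda|\le\gamma\ell\,|\theta'(x)|=O(\gamma).$$
So $p$ is $\tilde O(\eta_j)$-stationary for $f_{j+1}$. The constants do not depend on $\gamma$. Taking $\eta_j=\eta_{j+1}/(\log B)^{C'}$ with $C'$ large proves property 2 and ensures $\gamma\le B^{-J/2}$.

The final function $f_6$ has oscillation $\tilde O(B^{J/2+1})$. Apply Lemma 4.1 with $\Delta=B^{J/2+2}$ and $\varepsilon=B^{-J/2-2}$, so that $B\varepsilon\le\eta_6$. We obtain problems with
$$N\le2B^{3J/2+7} \tag{4.6}$$
in which every $\varepsilon$-solution determines $z_*$.

**Counting evaluations.** The unknown components are derivatives $P_i'$ with $i\le6$. So one evaluation can be answered by reading at most $B^7$ bits. A successful method thus finds $z_*$ with probability $2/3-o(1)$ using $QB^7$ reads.

Give each lock's tapes the class of its level, and give the top tape class $1+\log_2J$. A tape is generated only from tapes of the same or a higher class. We remove the classes in increasing order, using the following claim.

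*Claim. An algorithm making $Q'$ reads on tapes of class at least $k$ can be simulated, with error probability $o(1)$, by one making $Q'B^{11}$ reads on tapes of class greater than $k$.*

Fix the tapes of class greater than $k$. Given these, the class-$k$ data in different windows $I$ of length $W$ are independent. Their law in $I$ depends only on the higher-class bits in $I$.

Suppose that at most $W/B^{10}$ class-$k$ bits in $I$ are read. Replace the messages for $I$ by blanks, one lock of class $k$ at a time, in increasing order of level. When a lock's turn comes, all class-$k$ locks that depend on it already have blank messages. The remaining data are then independent of its own random choices, and we may condition on them. Moreover,
$$W/B^{10}=TM/B^4$$
for every level in the class. Lemma 4.3 shows that each replacement changes the law of the answers by at most $2B^{-2J}$. The answers are therefore within $\tilde O(B^{-2J})$ of the *blank law*, which does not depend on the higher classes.

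The simulation answers class-$k$ reads in $I$ from the blank law until their number would exceed $W/B^{10}$. At that moment it reads all $\tilde O(W)$ higher-class bits in $I$. From then on it uses the true conditional law given the previous answers, or an arbitrary law if those answers are impossible.

Replacing the windows one at a time bounds the total error by $\tilde O(B^J\cdot B^{-2J})=o(1)$. At most $Q'B^{10}/W$ windows pass the threshold. So the simulation makes $\tilde O(Q'B^{10})\le Q'B^{11}$ reads, and the claim is proved.

There are only $\log_2J$ classes to remove. If
$$Q\le B^{J-10-11\log_2J},$$
we obtain an algorithm that reads at most $B^{J-3}$ bits of the top tape and finds $z_*$ with probability $2/3-o(1)$. But $(*)$, with $M=B^{J-1}$, bounds this probability by $1/2+o(1)$. This is a contradiction.

Finally, compare with (4.6):
$$\frac{J-10-11\log_2J}{3J/2+7}\longrightarrow\frac23\qquad(J\to\infty).$$
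Choosing $J$ in terms of $\delta$ and rescaling as in part (iii) completes the proof. □

## 5. Conclusions

For a symmetric matrix and a Lipschitz diagonal nonlinearity with a bounded energy gap, we have determined how many evaluations unrestricted inner work can save. The optimal exponent of $N=\lambda\Delta/\varepsilon^2$ is $1$ for deterministic methods that evaluate only $\Phi$, $2/3$ for randomized ones, and $1/2$ when primitives are available. These exponents already apply when the condition $\lambda<\mu_{\min}(A)$ of [16] is relaxed by an arbitrarily small fixed fraction.

The results have three limitations. The two randomized lower bounds lose a factor $N^\delta$ and use matrices of large order. All lower bounds concern the backward error, which is a stronger requirement than a small value of $\|\min(u,F(u))\|$. We also do not know whether the exponents $2/3$ and $1/2$ can be attained with polynomial inner work.
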